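# Limits of Deterministic Strategyproof Mechanisms for Hedonic Games with Duplex and Simple Valuations

Claude

*Autonomous unpublished manuscript*

## Abstract

Flammini, Monaco and Zhang asked how well strategyproof mechanisms without payments can approximate the social welfare in additively separable and fractional hedonic games. One of their main open problems concerns additively separable games with valuations in $\{-1,0,1\}$, for which they placed the best deterministic ratio between $n-2$ and $O(n^2)$.

We prove that, for every $n\ge4$, the ratio is unbounded for all deterministic strategyproof mechanisms that are *strictly individually rational*, meaning that an agent is grouped with an enemy only if her utility is positive. The mechanism proposed for the $O(n^2)$ bound is strictly individually rational, and we exhibit a manipulation of it. The ratio is also unbounded for deterministic weakly group strategyproof mechanisms, with no rationality assumption. Deterministic strategyproof mechanisms that are individually rational and non-bossy can be forced to welfare zero even when the optimum is $\Omega(n)$.

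For fractional games with valuations in $\{0,1\}$, assuming only strategyproofness, we raise the deterministic lower bound from $6/5$ to $9/7$ and prove a randomized lower bound of $15/14$.

## 1 Introduction

When people are divided into teams, the organizer usually has to ask them whom they would like to work with. Their answers determine the teams, so they may have reasons to lie. Hedonic games [4] describe such situations: the outcome is a partition of the agents, and each agent cares only about her own coalition.

In *additively separable hedonic games* (ASHGs), an agent adds up her values for the members of her coalition. In *fractional hedonic games* (FHGs), she divides this sum by the size of the coalition. Flammini, Monaco and Zhang [8] studied how much social welfare a strategyproof mechanism can guarantee in these games. Their bounds leave gaps for two classes of valuations. With *duplex* valuations, every other agent is a friend, a neutral or an enemy. With *simple* valuations there are only friends and neutrals.

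For duplex ASHGs, they prove a deterministic lower bound of $n-2$ and propose a mechanism $\mathcal M_2$ with ratio $O(n^2)$. That ratio follows from a very modest requirement: obtain some positive welfare whenever this is possible. We show that even this requirement cannot be met by several broad classes of deterministic mechanisms.

**Our Contribution.** Our main result, Theorem 1, states that no deterministic, strategyproof and strictly individually rational mechanism has bounded ratio for duplex ASHGs with $n\ge 4$ agents. Strict individual rationality allows coalitions of any size, and it allows enemies in the same coalition. It differs from ordinary individual rationality only when an agent is placed with equally many friends and enemies, and with at least one of each. If enemies have value $-x$ with $1<x<2$, ordinary individual rationality suffices for the impossibility.

The class covers every mechanism that keeps declared enemies apart, as $\mathcal M_2$ does. Hence $\mathcal M_2$ is not strategyproof, and no modification that keeps enemies apart can repair it.

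We prove two further impossibilities for duplex valuations. The first concerns weakly group strategyproof mechanisms and needs no rationality assumption. The second concerns individually rational non-bossy mechanisms, and it persists when an additive error of $o(n)$ is allowed. Finally, we improve the lower bound for simple FHGs without any additional assumption. Table 1 lists the results. None of them relies on a complexity assumption.

We do not settle duplex ASHGs for arbitrary deterministic strategyproof mechanisms. In particular, the case of ordinary individual rationality with enemy value exactly $-1$ remains open.

| Games | Strategyproof mechanisms | L. B. in [8] | New L. B. |
|---|---|---|---|
| Duplex ASHGs | deterministic, strictly IR | $n-2$ | unbounded |
| Duplex ASHGs | deterministic, weakly group strategyproof | $n-2$ | unbounded |
| Duplex ASHGs and FHGs | deterministic, IR, non-bossy | $n-2$ and $2-\epsilon$ | welfare $0$, optimum $\Omega(n)$ |
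| Simple FHGs | deterministic | $6/5$ | $9/7$ |
| Simple FHGs | randomized | none | $15/14$ |

*Table 1: Summary of the lower bounds (L. B.). IR means individually rational.*

**Related Work.** The closest work is [8] and its journal version [6]; see also the overview [12]. We refer to $\mathcal M_2$ as it is stated in [8]. To our knowledge, $n-2$ and $6/5$ were the best published deterministic lower bounds for duplex ASHGs and simple FHGs. We borrow two ideas from [8]. One is that an agent can cancel the contribution of an admirer by declaring her an enemy. The other is to add a chord to an odd cycle.

Flammini, Kodric and Varricchio [7] study strategyproof mechanisms for friends and enemies games, which have no neutral agents. Ferraioli, Fomenko and Varricchio [5] relax strategyproofness to non-obvious manipulability and consider the valuations $\{-x,0,1\}$. Bullinger, Chatziafratis and Shahkar [3] study the computational hardness of approximating welfare in ASHGs.

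Axiomatic limits on strategyproof matching and coalition formation were obtained by Alcalde and Barberà [1] and by Rodríguez-Álvarez [10]. Those results use richer preference domains, together with efficiency or range conditions. Our impossibilities use three values and ask only for positive welfare. Non-bossiness is due to Satterthwaite and Sonnenschein [11]. Our cycle arguments, in which an agent cannot influence whether she wins, resemble arguments from impartial selection [2, 9].

**Paper organization.** Section 2 gives the definitions. Sections 3 and 4 treat duplex and simple valuations, respectively. Section 5 lists the questions that remain.

## 2 Preliminaries

Let $N=\{1,\dots,n\}$ be the set of agents. Agent $i$ has a private valuation $v_i:N\to\mathbb R$ with $v_i(i)=0$. An outcome is a partition $\mathcal C$ of $N$, and $\mathcal C^i$ is the coalition containing $i$. The utility of $i$ is $\sum_{j\in\mathcal C^i}v_i(j)$ in an ASHG, and this sum divided by $|\mathcal C^i|$ in an FHG. The social welfare $SW(\mathcal C)$ is the sum of the utilities, and $\mathtt{OPT}$ is its maximum.

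Valuations are *duplex* if they lie in $\{-1,0,1\}$ and *simple* if they lie in $\{0,1\}$. We also consider values in $\{-x,0,1\}$ with $x\ge1$.

A deterministic mechanism $\mathcal M$ maps each list of declarations $\mathbf d$, called an instance, to an outcome. It is *strategyproof* if no agent can increase her true utility by misreporting, whatever the others declare. Its approximation ratio is the supremum of $\mathtt{OPT}(\mathbf d)/SW(\mathcal M(\mathbf d))$ over the instances with positive optimum. The ratio is *unbounded* if some instance has $SW(\mathcal M(\mathbf d))\le 0<\mathtt{OPT}(\mathbf d)$. For randomized mechanisms, utilities and welfare are replaced by their expectations.

A deterministic mechanism is:

- *individually rational* if every truthful agent has non-negative utility;
- *strictly individually rational* if every truthful agent whose coalition contains someone she values negatively has positive utility;
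- *weakly group strategyproof* if no non-empty set of agents can misreport so that all its members strictly gain;
- *non-bossy* if an agent who changes her declaration without changing her own coalition leaves the whole outcome unchanged.

Strict individual rationality implies individual rationality, and weak group strategyproofness implies strategyproofness.

We will use the following consequence of strategyproofness in ASHGs with values $\{-x,0,1\}$. Suppose that agent $i$ receives coalition $C$, and change her valuation to $1$ on $C\setminus\{i\}$ and $-x$ outside $C$. Then $C$ is her unique best coalition, and she can obtain it with her old declaration. So she still receives $C$. We say that $i$ *locks* $C$.

**Graph representation.** Agent $i$ *likes* $j$ if she gives $j$ value $1$, and we then draw the arc $(i,j)$. She *dislikes* $j$ if the value is negative. Two agents are *in conflict* if at least one dislikes the other. An arc $(i,j)$ is *active* if $j$ does not dislike $i$. Agents are *together* if they belong to the same coalition.

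For values in $\{-x,0,1\}$ with $x\ge1$, we have $v_i(j)+v_j(i)>0$ exactly when an active arc joins $i$ and $j$. Thus the optimum is positive exactly when there is an active arc. Moreover, every outcome with positive welfare puts the endpoints of some active arc together.

## 3 Duplex valuations

We begin with the main result.

**Theorem 1.** *For ASHGs with duplex valuations and any $n\ge4$, every deterministic, strategyproof and strictly individually rational mechanism has unbounded approximation ratio. For valuations in $\{-x,0,1\}$ with $1<x<2$, the same holds with ordinary individual rationality.*

*Proof.* We prove both statements at once. Let $1\le x<2$, and suppose that $\mathcal M$ satisfies the corresponding hypotheses and has positive welfare whenever the optimum is positive.

Let $Q=\{1,2,3,4\}$. In all the instances below, every agent outside $Q$ dislikes everybody and is disliked by everybody. By individual rationality such agents are alone, and we ignore them. Values inside $Q$ that we do not specify are $0$. The mechanism has two properties.

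**(P1)** If two agents in conflict are together, then their coalition is $Q$, and every agent who dislikes a member of $Q$ likes the two remaining members.

**(P2)** If there is an active arc, then the endpoints of some active arc are together.

For (P1), an agent placed with an enemy and at most one friend has utility at most $1-x$. This violates strict individual rationality if $x=1$, and individual rationality if $x>1$. Property (P2) follows from the positivity of the welfare.

We first show that certain triples cannot be separated.

**Lemma 2.** *Let $Q=S\cup\{o\}$, where $S$ has three agents, contains no conflict, and contains a directed cycle of length three. If no active arc goes from $S$ to $o$, then the members of $S$ are together.*

*Proof.* Successors and predecessors refer to the given cycle. Suppose first that every member of $S$ gives value $0$ to her predecessor. We use induction on the number $t$ of members of $S$ who do not dislike $o$.

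Any such member $i$ is together with her successor. Indeed, if she declares that she dislikes $o$, the induction hypothesis puts $S$ together, and her true utility is at least $1$. Hence, when truthful, she is with someone she likes. If this agent is $o$, then $o$ dislikes $i$, since the arc $(i,o)$ is not active. By (P1) the coalition is then $Q$, which also contains her successor.

If $t=0$, the only active arcs are those of the cycle, and (P2) applies. So, for every $t$, some member of $S$ is together with her successor. Write the cycle as $a\to b\to c\to a$, with $a$ and $b$ together, and suppose that $c$ is not with them.

Neither $b$ nor $c$ is with her successor, so both dislike $o$. By (P1), the coalition of $a$ is $\{a,b\}$. Let $a$ lock it. In the resulting instance $b$ has utility $0$. If $b$ now also declares that she dislikes $a$, the only active arc is $(b,c)$. By (P2) and (P1) she receives $\{b,c\}$, which gives her utility $1$. This contradicts strategyproofness and completes the induction.

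For the general case, raise the values for predecessors from $0$ to $1$ where needed, one agent at a time. Suppose that $S$ is together before agent $i$ is changed. After the change, she can obtain utility at least $2$ with her old declaration. This is clear if she does not dislike $o$. If she does, it holds because her old coalition was exactly $S$, by (P1).

So $i$ is with at least two agents she likes. Either they are the other members of $S$, or one of them is $o$. In the latter case $o$ dislikes $i$, and the coalition is $Q$. In both cases $S$ remains together. ∎

**Lemma 3.** *Let $Q=S\cup\{o\}$, where $S$ has three agents, contains no conflict, and contains a directed cycle of length three. Suppose that one member $h$ of $S$ likes all three other agents, and that the other two members of $S$ are both in conflict with $o$. Then the members of $S$ are together.*

*Proof.* If $h$ declares value $0$ for $o$, Lemma 2 applies and her true utility is at least $2$. So, when she is truthful, her coalition has at least three members. If it is not $S$, it contains a conflict and equals $Q$ by (P1). ∎

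For an ordering $a,b,c,d$ of $Q$, define the *wheel* $W(a;b,c,d)$ as the following instance, which has no conflicts inside $Q$.

| Agent | $a$ | $b$ | $c$ | $d$ |
|---|---|---|---|---|
| likes | $b,c,d$ | $a,c$ | $a,d$ | $a,b$ |

We call $a$ the *hub* and the cycle $b\to c\to d\to b$ the *rim*. Rotating $b,c,d$ gives the same instance.

**Lemma 4.** *In a wheel, replace the declaration of one rim agent by any declaration in which she dislikes her predecessor on the rim. Then the other three agents are together.*

*Proof.* By rotation, assume that $b$ dislikes $d$. Suppose that $c$ additionally declares that she dislikes $b$. Then Lemma 3 applies with $S=\{a,c,d\}$, the cycle $a\to c\to d\to a$, $h=a$ and $o=b$. Thus $c$ can obtain utility $2$. When truthful, she must therefore be with both $a$ and $d$. ∎

**Lemma 5.** *On a wheel, $\mathcal M$ either forms $Q$, or forms the rim and leaves the hub alone.*

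*Proof.* Suppose that a rim agent is neither alone nor with her predecessor. Let her lock her coalition. She now dislikes her predecessor, so by Lemma 4 the other three agents are together. But her coalition contains one of these three and omits another, a contradiction.

Thus every rim agent who is not alone is with her predecessor. By (P2), some rim agent is not alone. Going around the rim, all three rim agents are together. ∎

Call $W(a;b,c,d)$ and $W(d;c,b,a)$ *mirror wheels*. They are exchanged by the permutation $\sigma$ that swaps $a$ with $d$ and $b$ with $c$. The next two lemmas show that mirror wheels fall into different cases of Lemma 5.

**Lemma 6.** *$\mathcal M$ does not leave the hub alone on both of two mirror wheels.*

*Proof.* Suppose it does. On $W(a;b,c,d)$, agent $c$ receives $\{b,c,d\}$ and has utility $1$. Since $Q$ would give her utility $2$, no declaration of hers produces $Q$.

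Change her valuation so that she likes exactly $b$ and $d$ and gives $0$ to $a$. Call this instance $Y$. By strategyproofness she remains with $b$ and $d$, so her coalition on $Y$ is $\{b,c,d\}$.

Now change $d$ so that she likes all three other agents. This gives the following instance $X$.

| Agent | $a$ | $b$ | $c$ | $d$ |
|---|---|---|---|---|
| likes | $b,c,d$ | $a,c$ | $b,d$ | $a,b,c$ |

On $X$, agent $d$ has utility at least $2$, because she can declare as in $Y$. She is not with both $a$ and $b$. Otherwise, on $Y$, she could raise her utility from $1$ to $2$ by declaring as in $X$. Hence the outcome on $X$ contains $\{b,c,d\}$ or $\{a,c,d\}$.

The instance $X$ is invariant under $\sigma$. Repeating the argument from the mirror wheel shows that its outcome also contains $\{a,b,c\}$ or $\{a,b,d\}$. A partition of four agents cannot contain two distinct triples. ∎

**Lemma 7.** *$\mathcal M$ does not form $Q$ on both of two mirror wheels.*

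*Proof.* For $p,q\in\{1,2\}$, define the instance $T_{pq}$ as follows:

- $a$ and $d$ like all three other agents;
- $b$ and $c$ like $a$ and dislike each other;
- $b$ also likes $d$ if $p=2$, and $c$ also likes $d$ if $q=2$.

We first show that one of $b,c$ is alone on $T_{22}$.

On any $T_{pq}$, agent $a$ can declare that she likes $b,d$ and dislikes $c$. Lemma 3 then applies with $S=\{a,b,d\}$, the cycle $b\to a\to d\to b$, $h=d$ and $o=c$. So, when $a$ is truthful, her coalition has at least three members. If $p=1$ or $q=1$, property (P1) separates $b$ from $c$. In that case the coalition of $a$ is $\{a,b,d\}$ or $\{a,c,d\}$.

Agents $b$ and $c$ play symmetric roles in this family of instances, so assume that $\{a,b,d\}$ is formed on $T_{11}$. There $c$ has utility $0$, while $\{a,c,d\}$ would give her $1$. By strategyproofness for $c$, the coalition formed on $T_{12}$ is also $\{a,b,d\}$. On $T_{22}$, agent $b$ can therefore obtain her unique best coalition $\{a,b,d\}$ by declaring as in $T_{12}$. So this coalition is formed on $T_{22}$, and $c$ is alone.

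Now suppose that $\mathcal M$ forms $Q$ on both mirror wheels. Start from $W(a;b,c,d)$ and change $c$ so that she also dislikes $b$. Her old declaration gives her utility $2-x>0$, so she is with $a$ or $d$. By Lemma 4, the agents $a,b,d$ are together. Hence $Q$ is formed.

Next change $d$ so that she likes all three other agents. By strategyproofness, $Q$ is still formed. The resulting instance differs from $T_{22}$ only in the declaration of $b$. Consequently, $b$ has utility at least $2-x>0$ on $T_{22}$.

Since $T_{22}$ is invariant under $\sigma$, the same argument from the mirror wheel shows that $c$ has positive utility on $T_{22}$. Thus neither of them is alone, a contradiction. ∎

To conclude, consider the three wheels
$$W(1;2,3,4)=W(1;3,4,2),\qquad W(4;3,2,1)=W(4;1,3,2),\qquad W(2;4,3,1)=W(2;3,1,4).$$
The displayed forms show that any two of them are mirror wheels. Two of the three fall into the same case of Lemma 5, which contradicts Lemma 6 or Lemma 7. ∎

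Theorem 1 is incompatible with the claim in [8] that $\mathcal M_2$ is strategyproof, so we give a direct manipulation. In our terminology, a *sink* is an agent with no outgoing active arc. Mechanism $\mathcal M_2$ scans the agents in order. It stops at the first $i$ with an active arc $(i,j)$ such that $j$ likes $i$, or $j$ is a sink, or $j<i$. It forms $\{i,j\}$ and leaves everyone else alone.

Let $v_1(4)=v_4(2)=v_2(3)=1$ and $v_2(4)=-1$, with all other values $0$. Agent 4 is a sink, so $\mathcal M_2$ forms $\{1,4\}$ and agent 2 has utility $0$. If agent 2 declares value $0$ for agent 4, then 4 is no longer a sink. The mechanism passes over agent 1 and forms $\{2,3\}$, so agent 2 gains.

We next show that no rationality assumption is needed if the mechanism must also resist joint manipulations.

**Theorem 8.** *For ASHGs with duplex valuations and any $n\ge4$, every deterministic weakly group strategyproof mechanism has unbounded approximation ratio.*

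*Proof.* A *block in state* $A\subseteq\{1,2,3,4\}$ consists of four agents, numbered modulo $4$. Agent $i$ likes $i+1$ and dislikes $i+2$. She gives $i-1$ value $0$ if $i\in A$, and value $-1$ otherwise. Thus the arc $(i-1,i)$ is active exactly when $i\in A$. We say that $i$ *wins* if her coalition is $\{i,i+1\}$.

Take one block, and let all values involving other agents be $-1$. Suppose that the mechanism has positive welfare in every non-empty state. The only coalitions with positive welfare are the pairs joined by an active arc. Hence, in every non-empty state, the tail of some active arc wins.

In particular, no three members of the block are together in such a state. So an agent has positive utility exactly when she wins. Strategyproofness now gives:

**(a)** In two non-empty states that differ only in the membership of $i$, agent $i$ wins in both or in neither.

In state $\{i+1\}$ agent $i$ wins, so by (a) she also wins in state $\{i,i+1\}$. Then $i-1$ does not win in that state. Applying (a) again gives:

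**(b)** Agent $i-1$ does not win in state $\{i-1,i,i+1\}$.

By rotation, assume that agent 1 wins in the full state $\{1,2,3,4\}$. Then agents 2 and 4 do not win there.

In state $\{1,3,4\}$ the active arcs have tails $2,3,4$. Agent 2 does not win by (a), and agent 3 does not win by (b). So agent 4 wins, and by (a) she also wins in state $\{1,3\}$. The same reasoning, shifted by two positions, shows that agent 2 wins in state $\{1,3\}$.

Thus, in the full state, agents 2 and 4 both strictly gain by declaring that they dislike their predecessors. ∎

The optimum is bounded by a constant in the instances above. For individually rational non-bossy mechanisms, the failures can be accumulated.

**Theorem 9.** *For ASHGs and for FHGs with duplex valuations, every deterministic, strategyproof, individually rational and non-bossy mechanism leaves all agents alone on some instance with $\lfloor n/4\rfloor$ vertex-disjoint active arcs. The optimum of this instance is at least $\lfloor n/4\rfloor$ for ASHGs and $\lfloor n/4\rfloor/2$ for FHGs.*

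*Proof.* Take $\lfloor n/4\rfloor$ blocks as in the previous proof, and let all values not internal to a block be $-1$.

By individual rationality, agents outside the blocks are alone, and every coalition of size two is joined by an active arc. In a larger coalition every member needs her successor, since otherwise she has an enemy and no friend. Such a coalition is therefore a union of blocks. By individual rationality it is a single block in the full state, and its members have utility $0$. Hence an agent has positive utility exactly when she wins, and (a) holds for each block when the other blocks are fixed.

Start with every block in the empty state, so that all agents are alone. We process the blocks one at a time. It suffices to show that the current block has a state of size one in which all $n$ agents remain alone.

Suppose not. Then moving from the empty state to $\{i+1\}$ changes the outcome, for every $i$. By non-bossiness it changes the coalition of $i+1$, so $i$ wins. Property (b) follows as before.

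Move from state $\{2\}$ to state $\{2,4\}$. If agent 4 stays alone, the outcome is unchanged and agent 1 wins. Otherwise agent 3 wins. The two cases are symmetric, so assume that agent 1 wins in state $\{2,4\}$.

Now move to state $\{2,3,4\}$. By (b), agent 2 does not win there. So in both states agent 3 either wins or is alone, and by (a) her coalition does not change. By non-bossiness agent 1 still wins, and by (a) she wins in the full state.

We have shown that an odd agent wins in the full state. Starting from state $\{1,3\}$, the same argument shows that an even agent wins there. Their coalitions would be distinct overlapping pairs, a contradiction. ∎

Determinism is essential in these theorems, by a simple observation for which we claim no novelty. Fix a matching of the agents, and form each of its pairs that is not in conflict. This mechanism is strictly individually rational, weakly group strategyproof and non-bossy. If the matching is a uniformly random maximum matching of the complete graph, every pair is selected with probability at least $1/n$. The expected welfare is then at least $\mathtt{OPT}/n$.

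## 4 Simple valuations

We now turn to FHGs with simple valuations, for which the matching mechanism of [8] has ratio $2$. Here the welfare of a coalition is its number of arcs divided by its size. The bounds in this section assume only strategyproofness, and both use instances with five agents.

**Theorem 10.** *For FHGs with simple valuations, every deterministic strategyproof mechanism has approximation ratio at least $9/7$.*

*Proof.* Suppose that the ratio is smaller, so that the welfare exceeds $\frac79\mathtt{OPT}$ whenever the optimum is positive. Number five agents modulo $5$. Let $I_0$ be the directed cycle with arcs $(k,k+1)$. For $k=1,\dots,5$, let $I_k$ be $I_0$ with the additional arc $(k,k+2)$.

The outcomes of $I_k$ have the following welfare.

| Outcome | Welfare |
|---|---|
| contains the coalition $\{k,k+1,k+2\}$ | at most $3/2$, and this is attained |
| grand coalition | $6/5$ |
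| contains another coalition of size three | at most $2/3+1/2=7/6$ |
| any other outcome | at most $1$ |

Since $\frac79\cdot\frac32=\frac76$, on $I_k$ the mechanism forms either $\{k,k+1,k+2\}$ or the grand coalition. In both cases $k$ is with $k+1$. By strategyproofness, every agent is with her successor on $I_0$. So the mechanism forms the grand coalition on $I_0$, and every agent has utility $1/5$.

The coalition $\{1,2,3\}$ would give agent 1 utility $1/3$ under her valuation in $I_0$. Hence the mechanism also forms the grand coalition on $I_1$.

Let $J$ be $I_1$ with the additional arc $(3,1)$, and let $J'$ be $J$ with the additional arc $(2,1)$.

| Agent | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| likes in $J$ | $2,3$ | $3$ | $1,4$ | $5$ | $1$ |
| likes in $J'$ | $2,3$ | $1,3$ | $1,4$ | $5$ | $1$ |

The partition $\{1,2,3\},\{4,5\}$ has welfare $11/6$ on $J$ and $13/6$ on $J'$.

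We claim that every outcome of $J'$ that separates agents 2 and 3 has welfare at most $5/3$. There are three cases.

- A coalition of size four omits agent 2 or agent 3. It has at most five arcs, so the welfare is at most $5/4$.
- If all coalitions have size at most two, the welfare is at most $3/2$, because both pairs with two arcs contain agent 1.
- Suppose there is a coalition of size three. If it contains agent 1, it has at most three arcs, and the remaining two agents contribute at most $1/2$. Otherwise it has at most two arcs, and the remaining two agents contribute at most $1$.

This proves the claim. Since $\frac53=\frac{90}{54}<\frac{91}{54}=\frac79\cdot\frac{13}6$, agents 2 and 3 are together on $J'$. By strategyproofness for agent 2, they are also together on $J$.

On $J$, agent 3 can declare as in $I_1$ and obtain the grand coalition, so her utility is at least $2/5$. Her coalition contains agent 2, whom she does not like. With at most one of her friends she would have utility at most $1/3$. So her coalition contains $\{1,2,3,4\}$, and the welfare on $J$ is $5/4$ or $7/5$. Both values are below $\frac79\cdot\frac{11}6=\frac{77}{54}$, a contradiction. ∎

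The instances $I_0,\dots,I_5$ also give a randomized lower bound.

**Theorem 11.** *For FHGs with simple valuations, every randomized mechanism that is strategyproof in expectation has approximation ratio at least $15/14$.*

*Proof.* The optimum of $I_0$ is $7/6$, attained by three consecutive agents and the remaining pair. So some agent $k$ has expected utility at most $7/30$ on $I_0$. Let $u_k$ denote her utility under her valuation in $I_0$.

Every outcome $\mathcal C$ of $I_k$ satisfies
$$SW(\mathcal C)\le \frac76+u_k(\mathcal C).$$
This follows from the first table in the previous proof, because $u_k=1/3$ in its first row, $u_k=1/5$ in its second, and $u_k\ge0$ always.

By strategyproofness, the expectation of $u_k$ is still at most $7/30$ when $k$ declares as in $I_k$. The expected welfare on $I_k$ is therefore at most $\frac76+\frac7{30}=\frac75$. The optimum is $\frac32$, so the ratio is at least $15/14$. ∎

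## 5 Conclusion and future work

For duplex ASHGs, we showed that no deterministic strategyproof mechanism has bounded ratio if it is strictly individually rational, or weakly group strategyproof, or both individually rational and non-bossy. For simple FHGs, the best deterministic ratio now lies between $9/7$ and $2$.

The main remaining question is whether any deterministic strategyproof mechanism has bounded ratio for duplex ASHGs with $n\ge4$. Since $\mathcal M_2$ can be manipulated, we know of none. By Theorem 1, such a mechanism must sometimes place an agent with at least one enemy and with no more friends than enemies.

It would also be interesting to know whether Theorem 9 holds without non-bossiness, or whether a constant additive error makes good deterministic guarantees possible. Finally, it remains open whether any strategyproof mechanism has ratio below $2$ for simple FHGs.

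## References

1. J. Alcalde and S. Barberà. Top dominance and the possibility of strategy-proof stable solutions to matching problems. *Economic Theory*, 1994.
2. N. Alon, F. Fischer, A. D. Procaccia and M. Tennenholtz. Sum of us: strategyproof selection from the selectors. *TARK*, 2011.
3. M. Bullinger, V. Chatziafratis and P. Shahkar. Welfare approximation in additively separable hedonic games. arXiv:2503.06017.
4. J. H. Drèze and J. Greenberg. Hedonic coalitions: optimality and stability. *Econometrica*, 1980.
5. D. Ferraioli, M. Fomenko and G. Varricchio. Non-obvious manipulability in additively separable and fractional hedonic games. arXiv:2505.13642.
6. M. Flammini, B. Kodric, G. Monaco and Q. Zhang. Strategyproof mechanisms for additively separable and fractional hedonic games. *Journal of Artificial Intelligence Research* 70:1253–1279, 2021.
7. M. Flammini, B. Kodric and G. Varricchio. Strategyproof mechanisms for friends and enemies games. *AAAI*, 2020.
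8. M. Flammini, G. Monaco and Q. Zhang. Strategyproof mechanisms for additively separable hedonic games and fractional hedonic games. arXiv:1706.09007, 2017.
9. R. Holzman and H. Moulin. Impartial nominations for a prize. *Econometrica*, 2013.
10. C. Rodríguez-Álvarez. Strategy-proof coalition formation. *International Journal of Game Theory*, 2009.
11. M. A. Satterthwaite and H. Sonnenschein. Strategy-proof allocation mechanisms at differentiable points. *Review of Economic Studies*, 1981.
12. G. Varricchio. On approximate strategyproof mechanisms for hedonic games and the group activity selection problem. *CEUR Workshop Proceedings* 3585, 2023.
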